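\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\one{\mathbf{1}}
\newcommand\bhat{\widehat{\beta}}
\newcommand\bbar{\overline{\beta}}
\newcommand\that{\widehat{\tau}}
\newcommand\Bayes{\mathrm{Bayes}}
\newcommand\ridge{\mathrm{ridge}}
\newcommand\mmse{\mathrm{mmse}}
\newcommand\setT{\mathcal{T}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{preview}{Theorem \ref{thm:main}}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Bayes Optimality of Ordinary Least Squares Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An average of ordinary least squares predictors on random feature subsets is known to match optimally tuned ridge regression when the features and model weights are Gaussian. In that setting it therefore attains the Bayes risk. We determine how far this optimality extends beyond Gaussian weights. The members remain unregularized and equally weighted, and each feature is still selected by an independent coin, but the coin probabilities may be tuned on the training data. We prove that such ensembles attain the asymptotic Bayes risk at every aspect ratio and noise level \emph{if and only if the weight distribution is symmetric and unimodal}. This class includes sparse priors, for which the ensemble beats ridge regression by an arbitrarily large factor. The proof rests on a finite-sample equivalence with generalized ridge regression that holds for all coin probabilities simultaneously. For log-concave Gaussian scale mixtures, such as the Laplace prior, we also show that the ensemble can learn optimal probabilities from its own output.
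\end{abstract}

\section{INTRODUCTION}

\emph{Feature subsampling} is the basis of the random subspace method \citep{ho1998} and of random forests \citep{breiman2001}. \citet{lejeune2020} studied its effect in linear regression by averaging ordinary least squares fits on random submatrices of the data. Their main theorem says that, for i.i.d.\ Gaussian features and weights, a large ensemble with the best feature sampling rate has the asymptotic risk of optimally tuned \emph{ridge regression}. With Gaussian noise this is the Bayes risk. For other weight distributions ridge regression can be far from optimal, and in their Section 5.3 they ask which adaptive or non-adaptive schemes should then be used.

Later work has extended the link with ridge regression to example subsampling under general covariance \citep{du2023,patildu2023} and to asymptotically free feature sketches \citep{patillejeune2024}. Risk formulas are also available for heterogeneous and weighted ensembles \citep{ruben2023,ando2023,chen2026}. For given hyperparameters these predictors are linear in the targets, so under a centered i.i.d.\ prior they cannot improve on ridge regression. \citet{koriyama2024} analyze nonlinear ensembles whose members are regularized $M$-estimators. Adaptive feature probabilities appear in several practical methods \citep{wang2011,basu2018,tian2021}. For least squares members, \citet{cui2025} compute the oracle risk of feature-specific probabilities, and \citet{cuiyang2026} match an all-subset averaging oracle with adaptively built candidates, in both cases under orthogonal designs. Oracle inequalities for exponentially weighted fits go back to \citet{leung2006}.

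In this work we let the probabilities depend arbitrarily on the training data, with the numbers of features and examples growing proportionally. The benchmark is the best of \emph{all} estimators.

\begin{preview}[informal statement]
Let the features be i.i.d.\ Gaussian and the weights i.i.d.\ with finite variance. Optimally tuned ordinary least squares ensembles attain the asymptotic Bayes risk at every aspect ratio and noise level if and only if the weight distribution is symmetric and unimodal.
\end{preview}

For Gaussian weights our tuning rule returns the constant rate of \citet{lejeune2020}, so their equality of risks is a special case. For every other symmetric unimodal distribution, the ensemble is strictly better than ridge regression.

Two earlier ideas are close to ours. First, a generalized ridge estimator is exactly an average of subset regressions with \emph{determinantal} weights \citep{leamer1976,derezinski2021}. We show that independent coins suffice, even when they are chosen after seeing the data. Second, \citet{lejeune2021} relate adaptive dropout rates to non-quadratic penalties through reweighted least squares. Section~\ref{sec:self} carries that idea over to separately trained members.

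\paragraph{Contributions}
\textbf{[C1]} We prove a finite-sample equivalence between the ensemble and generalized ridge regression, uniformly over targets and sampling probabilities (Theorem~\ref{thm:uniform}).
\textbf{[C2]} We characterize the priors for which the ensemble is Bayes optimal (Theorem~\ref{thm:main}), and we show that its gain over ridge regression is unbounded (Corollary~\ref{cor:ridge}).
\textbf{[C3]} For log-concave Gaussian scale mixtures, we show that repeatedly reweighting the features by the ensemble's own coefficients approaches the Bayes risk in a number of rounds independent of the dimension (Theorem~\ref{thm:self}).

\section{ENSEMBLES WITH ADAPTIVE FEATURE SAMPLING}

We observe $X\in\R^{n\times p}$ and $y=X\beta+\sigma z$. Unmarked norms are Euclidean or operator norms, and $o_P(1)$ denotes a term tending to zero in probability.

\begin{assumption}[data]\label{as:data}
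The entries of $X$ and $z$ are i.i.d.\ $\mathcal N(0,1)$. Independently, $\beta_j=B_j/\sqrt p$, where the $B_j$ are i.i.d.\ with a fixed law $\nu$ of second moment one. The noise level $\sigma>0$ is fixed, and $n,p\to\infty$ with $p/n\to\gamma\in(0,\infty)$.
\end{assumption}

For $S\subseteq[p]$, let $\bhat_S\in\R^p$ equal $X_S^\dagger y$ on $S$ and zero elsewhere, where $X_S$ consists of the columns in $S$. Every member uses all $n$ examples, as in the main theorem of \citet{lejeune2020}. To keep the subproblems overdetermined, fix $\delta\in(0,1/2)$. We call $\alpha\in[0,1]^p$ \emph{$\delta$-admissible} if
\begin{equation}\label{eq:c}
c:=1-\frac1n\sum_{j=1}^p\alpha_j\ \ge\ 2\delta .
\end{equation}
A $\delta$-admissible \emph{rule} is a measurable choice $\alpha=\alpha(X,y)$ of such a vector for each $n$.

\begin{assumption}[subsampling]\label{as:sub}
Given $(X,y,\beta)$, the subsets $S_1,\dots,S_k$ are independent copies of a set $S$ that contains each feature $j$ independently with probability $\alpha_j$. A subset with more than $N=\lfloor(1-\delta)n\rfloor$ elements is replaced by the empty set.
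\end{assumption}

The replacement has exponentially small probability. With $\chi(S)=\one\{|S|\le N\}$, the ensemble and its large-ensemble limit are
\[
\bhat^{\mathrm{ens}}=\frac1k\sum_{i=1}^k\chi(S_i)\bhat_{S_i},
\qquad
\bbar_\alpha=\E_S\big[\chi(S)\bhat_S\big].
\]

\section{ENSEMBLE RISK}

The prediction risk of $b\in\R^p$ is $\|b-\beta\|^2$. Its expectation is minimized by the posterior mean $m=\E[\beta\mid X,y]$. Write $R^{\Bayes}=\E\|m-\beta\|^2$ and $R_{\alpha,k}=\E\|\bhat^{\mathrm{ens}}-\beta\|^2$, where $k=\infty$ refers to $\bbar_\alpha$. By orthogonality,
\begin{equation}\label{eq:decomp}
R_{\alpha,k}-R^{\Bayes}=\E\|\bbar_\alpha-m\|^2+\frac1k\,\E\|\chi(S)\bhat_S-\bbar_\alpha\|^2 .
\end{equation}
We therefore need to know which vectors $\bbar_\alpha$ can approximate. Define
\[
g(b)=\frac1nX^\top(y-Xb),
\qquad
[D_\alpha(b)]_j=(1-\alpha_j)b_j-\frac{\alpha_j}{c}\,g_j(b).
\]
The equation $D_\alpha(b)=0$ is the normal equation of ridge regression with penalty $c(1-\alpha_j)/\alpha_j$ on feature $j$. Also let $\|v\|_*=\inf_{v'}(\|v'\|_\infty+\|v-v'\|)$, which is at most $\|v\|_\infty$. All proofs are in the Appendix.

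\begin{theorem}[uniform ridge equivalence]\label{thm:uniform}
Fix $\delta\in(0,1/2)$ and $\Gamma>0$. There are $C$ and $n_0$, depending only on $(\delta,\Gamma)$, with the following property. Let $n\ge n_0$ and $2\le p\le\Gamma n$, and let $X$ be standard Gaussian. With probability at least $1-3e^{-n}$, simultaneously for all $y\in\R^n$, all $\delta$-admissible $\alpha$ and all $b\in\R^p$,
\begin{align}
\|\bbar_\alpha-b\|&\le C\big(\|D_\alpha(b)\|+\|g(b)\|_*+\|b\|/n\big),\label{eq:upper}\\
\|D_\alpha(\bbar_\alpha)\|_1&\le C\|y\|/\sqrt n .\label{eq:lower}
\end{align}
\end{theorem}

The equation $D_\alpha(b)=0$ forces $b_jg_j(b)\ge0$ for every $j$. The two bounds thus reduce our problem to deciding whether the posterior mean nearly satisfies this sign condition.

The answer involves a scalar problem. Let $U=B+\tau Z$, with $B\sim\nu$ and $Z\sim\mathcal N(0,1)$ independent, and let $f_\tau$ be the density of $U$. By Tweedie's formula,
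\[
h_\tau(u):=\E[B\mid U=u]=u+\tau^2f_\tau'(u)/f_\tau(u).
\]
Put $\mmse(\tau)=\E(B-h_\tau(U))^2$, $\kappa_\tau=\gamma\sigma^2/\tau^2$, and
\[
\setT=\big\{\tau>0:\tau^2=\gamma(\sigma^2+\mmse(\tau))\big\}\ \subseteq\ I=\Big[\sqrt{\gamma\sigma^2},\sqrt{\gamma(\sigma^2+1)}\Big].
\]
By continuity, $\setT$ is nonempty and compact.

\begin{lemma}[posterior mean]\label{lem:post}
Under Assumption~\ref{as:data}, $\E\|g(m)\|_\infty\le\sigma\sqrt{2\log(2p)/n}$. There is also a statistic $\that\in I$ with $\mathrm{dist}(\that,\setT)=o_P(1)$ such that, for every continuous $\psi:\R^2\to\R$ of at most quadratic growth,
\[
\frac1p\sum_{j=1}^p\psi\big(\sqrt p\,m_j,\sqrt p\,g_j(m)\big)=\Psi(\that)+o_P(1).
\]
Here $\Psi(\tau)=\E\,\psi\big(h_\tau(U),\kappa_\tau(U-h_\tau(U))\big)$ is continuous in $\tau$.
\end{lemma}

This lemma is a form of the known mean-field description of the posterior. The fixed-point equation appears in the Bayes risk formulas of \citet{reeves2019} and \citet{barbier2019}, and posterior marginals are described by \citet{celentano2023} and \citet{saenz2026}. We include a cavity proof because we need every $(\nu,\gamma,\sigma)$, without support or uniqueness conditions.

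To tune the ensemble, write $g=g(m)$ and set
\begin{equation}\label{eq:rule}
\alpha_j(c)=\frac{c|m_j|}{c|m_j|+|g_j|},\qquad 0/0:=0 .
\end{equation}
The function $c+n^{-1}\sum_j\alpha_j(c)$ is continuous and strictly increasing for $c>0$, and it is at least one at $c=1$. If it is at most one at $c=2\delta$, let $\alpha^*=\alpha(c)$ at the unique $c$ where it equals one. Otherwise let $\alpha^*=0$. This rule is $\delta$-admissible.

We call $f_\tau$ \emph{unimodal about zero} if $uf_\tau'(u)\le0$ for all $u$. By Khintchine's theorem, $\nu$ is \emph{symmetric and unimodal} exactly when it is a mixture of uniform laws on intervals $[-a,a]$, $a\ge0$. An atom at zero is allowed.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data} and \ref{as:sub} hold.
\begin{enumerate}
\item[(a)] Suppose that $f_\tau$ is unimodal about zero for every $\tau\in\setT$. Then there are $\delta>0$ and $C<\infty$ such that, for all $1\le k\le\infty$,
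\[
\limsup_{n,p\to\infty}\big(R_{\alpha^*,k}-R^{\Bayes}\big)\le C/k .
\]
\item[(b)] Suppose that $f_\tau$ is unimodal about zero for no $\tau\in\setT$. Then there is $\varepsilon_0>0$ such that, for every $\delta$, every $\delta$-admissible rule $\alpha$ and every $1\le k\le\infty$,
\[
\liminf_{n,p\to\infty}\big(R_{\alpha,k}-R^{\Bayes}\big)\ge\varepsilon_0 .
\]
\item[(c)] The equality
\[
\inf_{\delta,\ \delta\text{-admissible }\alpha}\ \limsup_{n,p\to\infty}\big(R_{\alpha,\infty}-R^{\Bayes}\big)=0
\]
holds for all $\gamma,\sigma>0$ if and only if $\nu$ is symmetric and unimodal.
\end{enumerate}
\end{theorem}

Parts (a) and (b) give a complete dichotomy at any $(\gamma,\sigma)$ where the fixed point is unique. Part (c) needs no uniqueness. The rule $\alpha^*$ uses the posterior mean, so the theorem identifies the best risk that tuning can achieve without claiming that the tuning is efficient. We address computation in Section~\ref{sec:self}.

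Let $R^{\ridge}$ be the limiting risk of optimally tuned ridge regression. This is the optimal ensemble risk found by \citet{lejeune2020}.

\begin{corollary}\label{cor:ridge}
Fix $\gamma,\sigma>0$, and let $\nu$ be symmetric, unimodal and not Gaussian. Then $\limsup R_{\alpha^*,k}<R^{\ridge}$ for all sufficiently large fixed $k$, whereas $\liminf R_{\alpha,k}\ge R^{\ridge}$ for every rule that does not depend on $y$. For $\nu=(1-\epsilon)\delta_0+\epsilon\,\mathcal N(0,1/\epsilon)$, the ratio $\limsup R_{\alpha^*,\infty}/R^{\ridge}$ tends to zero as $\epsilon\to0$.
\end{corollary}

\section{DISCUSSION}

\subsection{Gaussian and Binary Weights}

For Gaussian $\nu$, the posterior mean is the ridge estimator satisfying $g(m)=\gamma_n\sigma^2m$, where $\gamma_n=p/n$. Rule~\eqref{eq:rule} gives every feature the same probability $a=c/(c+\gamma_n\sigma^2)$, with $c=1-\gamma_na$. Eliminating $c$ gives
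\[
\gamma_na^2-\big(\gamma_n(\sigma^2+1)+1\big)a+1=0,
\]
which is the equation for the optimal rate in \citet{lejeune2020}. Since $D_{\alpha^*}(m)=0$, inequality~\eqref{eq:upper} also shows that the large ensemble lies within $O_P(\sqrt{\log n/n})$ of the ridge estimator itself.

For $\nu$ uniform on $\{-1,1\}$ we have $h_\tau(u)=\tanh(u/\tau^2)$, so $f_\tau$ is unimodal about zero exactly when $\tau\ge1$. The ensemble is therefore Bayes optimal if $\gamma\sigma^2\ge1$, and it is not if $\gamma(\sigma^2+1)<1$. For convex penalized regression, the corresponding role is played by log-concavity of $f_\tau$ \citep{celentano2022}. Among symmetric densities, that is a much stronger requirement than unimodality.

\subsection{Implicit $\ell^1$ Regularization}

Theorem~\ref{thm:uniform} needs no model for $y$. Let $b$ minimize $\|y-Xb\|^2/(2n)+\lambda\|b\|_1$, and suppose that it has at most $(1-2\delta)n$ nonzero entries. Choose $\alpha_j=c|b_j|/(c|b_j|+\lambda)$, with $c$ solving \eqref{eq:c}. This choice is admissible, and the optimality conditions give $D_\alpha(b)=0$ and $\|g(b)\|_\infty\le\lambda$. On the event of the theorem, therefore,
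\[
\|\bbar_\alpha-b\|\le C(\lambda+\|b\|/n)
\]
for all such $y$ and $\lambda>0$. The natural scale here is $\lambda\asymp n^{-1/2}$. At that scale the lasso is asymptotically an ensemble of unregularized fits.

\subsection{Self-Tuned Ensembles}\label{sec:self}

Suppose that $\nu$ is log-concave and is a scale mixture of centered Gaussians. The Laplace and logistic laws are examples. We show in the Appendix that $\setT$ is then a single point $\tau$, and that
\[
\lambda(h_\tau(u))=\kappa_\tau\Big(\frac{u}{h_\tau(u)}-1\Big)
\]
defines a bounded positive continuous function $\lambda(x)$ that is nonincreasing in $|x|$.

Fix $\theta>0$, put $\delta=\theta/(4(\theta+\gamma))$, and start from $b^0=0$. In round $t$, set
\begin{equation}\label{eq:self}
\alpha_j=\frac{c}{c+\theta+\lambda(\sqrt p\,b^t_j)},
\end{equation}
with $c$ solving \eqref{eq:c}. Let $b^{t+1}$ be a freshly drawn $k$-member ensemble with these probabilities. Features with larger averaged coefficients are thus sampled more often in the next round. The data are accessed only through ordinary least squares fits, and the same data are reused in every round.

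\begin{theorem}[self-tuning]\label{thm:self}
Let Assumption~\ref{as:data} hold with $\nu$ as above, and let $k\to\infty$ with $n$, however slowly. For every $\varepsilon>0$ there are $\theta>0$ and $T<\infty$ such that
\[
\limsup_{n,p\to\infty}\big(\E\|b^T-\beta\|^2-R^{\Bayes}\big)\le\varepsilon .
\]
\end{theorem}

\section{FUTURE DIRECTIONS}

\subsection{Self-Tuning for Sparse Priors}

Spike-and-slab priors are covered by Theorem~\ref{thm:main} but not by Theorem~\ref{thm:self}, whose proof uses a convex objective. We do not know when the iteration \eqref{eq:self} reaches the Bayes risk for such priors. It would also be useful to estimate $\nu$ and $\sigma$ within the iteration.

\subsection{Beyond Independent Coins}

In case (b) of Theorem~\ref{thm:main} we bound the gap from below but do not determine it. Our converse applies to independent coins, and it leaves open whether some dependent sampling scheme closes the gap.

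\appendix

\section{USEFUL LEMMAS}

Write $A=X/\sqrt n$, with columns $a_j$, and put $G=A^\top A$ and $\tilde y=y/\sqrt n$. Almost surely $A_S$ has full column rank whenever $|S|\le N$. For such $S$, let $H_S$ be $(A_S^\top A_S)^{-1}$ padded with zeros to size $p\times p$, so that $\bhat_S=H_SA^\top\tilde y$. For $j\in[p]$, define
\[
w_j=e_j-H_{S\setminus\{j\}}Ge_j,\qquad q_j=\|Aw_j\|^2,\qquad r_j=g_j(\bhat_{S\setminus\{j\}}).
\]
Thus $Aw_j$ is the residual of $a_j$ after regression on the other selected columns. None of these three quantities depends on $s_j=\one\{j\in S\}$. The next two lemmas are proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:algebra}
For $|S|\le N$ and $j\in[p]$,
\[
H_Se_j=\frac{s_jw_j}{q_j},\quad (I_p-H_SG)e_j=(1-s_j)w_j,\quad [\bhat_S]_j=\frac{s_jr_j}{q_j},\quad g_j(\bhat_S)=(1-s_j)r_j .
\]
\end{lemma}

\begin{lemma}\label{lem:geometry}
In the setting of Theorem~\ref{thm:uniform}, let $\Theta=\max_{|S|\le N}\|A_S^\dagger\|$. There is $K=K(\delta,\Gamma)\ge1$ such that, with probability at least $1-3e^{-n}$,
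\[
\|A\|\le K,\qquad\Theta\le K,\qquad\max_{|S|\le N}\sum_{j\in S}\Big(q_j-1+\frac{|S|}n\Big)^2\le K^2 .
\]
Every fixed moment of $\Theta$ and of $\|A\|$ stays bounded as $n\to\infty$.
\end{lemma}

\section{PROOF OF THEOREM~\ref{thm:uniform} (UNIFORM RIDGE EQUIVALENCE)}

Fix $X$ in the event of Lemma~\ref{lem:geometry}, and fix any $y$, $b$ and admissible $\alpha$. Expectations in this section are over $S$ only. Let $\chi=\chi(S)$ and $\chi_j=\one\{|S\setminus\{j\}|\le N-1\}$. Then $\chi_j$ is independent of $s_j$, and
\begin{equation}\label{eq:chi}
\chi_j\le\chi,\qquad\chi s_j=\chi_js_j,\qquad\chi(1-s_j)=\big(\chi_j+\one\{|S|=N\}\big)(1-s_j).
\end{equation}
Since $\E|S|\le(1-2\delta)n$, Hoeffding's inequality gives $\pi:=\Pr(|S|\ge N)\le e^{-\delta^2n/(2\Gamma)}$ for large $n$.

Define $\Delta\in\R^p$ by $\Delta_j=\chi s_j(1-q_j/c)$. We have $c=1-\E|S|/n$, $\mathrm{Var}|S|\le n$ and $0\le q_j\le K^2$. Lemma~\ref{lem:geometry} therefore gives
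\begin{equation}\label{eq:Delta}
\E\|\Delta\|\le\frac1c\Big(K+\frac{\E\big||S|-\E|S|\big|}{\sqrt n}\Big)\le\frac{K+1}{2\delta},
\qquad\|\Delta\|_\infty\le\frac{K^2}{2\delta}.
\end{equation}

\paragraph{Proof of \eqref{eq:upper}.}
Write $g=g(b)$ and $D=D_\alpha(b)$. Since $A^\top\tilde y=g+Gb$, Lemma~\ref{lem:algebra} gives, for $|S|\le N$,
\[
\bhat_S-b=H_Sg-(I_p-H_SG)b=\sum_j\Big(\frac{s_jg_j}{q_j}-(1-s_j)b_j\Big)w_j .
\]
Multiply by $\chi$, use \eqref{eq:chi}, and average over $s_j$ in the $j$th term. This yields
\[
\bbar_\alpha-b=\sum_j\E\Big[\chi_j\Big(\frac{\alpha_jg_j}{q_j}-(1-\alpha_j)b_j\Big)w_j\Big]+\mathrm{rem},
\]
where
\[
\mathrm{rem}=-\Pr(|S|>N)\,b-\E\big[\one\{|S|=N\}(I_p-H_SG)b\big],\qquad\|\mathrm{rem}\|\le(1+K^4)\pi\|b\|.
\]
Substitute $(1-\alpha_j)b_j=D_j+\alpha_jg_j/c$. Using independence again, the terms containing $g$ sum to
\[
\sum_j\E\Big[\chi_j\alpha_jg_j\Big(1-\frac{q_j}c\Big)\frac{w_j}{q_j}\Big]
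=\sum_j\E\big[g_j\Delta_jH_Se_j\big]=\E\big[H_S(g\odot\Delta)\big],
\]
where $\odot$ is the entrywise product. For any $g'$, we have
\[
\|g\odot\Delta\|\le\|g'\|_\infty\|\Delta\|+\|g-g'\|\,\|\Delta\|_\infty .
\]
Since $\|H_S\|\le K^2$, \eqref{eq:Delta} bounds the norm of this contribution by $C\|g\|_*$.

The remaining terms sum to $-\E[\chi\,W(\chi_jD_j)_{j\in[p]}]$, where $W$ has columns $w_j$. By Lemma~\ref{lem:algebra}, $W=H_S\,\mathrm{diag}(q)+I_p-H_SG$, so $\|W\|\le2K^4+1$ when $\chi=1$. This contribution has norm at most $C\|D\|$, which proves \eqref{eq:upper}.

\paragraph{Proof of \eqref{eq:lower}.}
Lemma~\ref{lem:algebra} gives $[\bbar_\alpha]_j=\alpha_j\E[\chi_jr_j/q_j]$. The map $g$ is affine, and $|g_j(\chi\bhat_S)|\le K\|\tilde y\|$ for all $S$. Splitting according to whether $|S|<N$ gives
\[
g_j(\bbar_\alpha)=(1-\alpha_j)\E[\chi_jr_j]+\epsilon_j,\qquad|\epsilon_j|\le K\pi\|\tilde y\|.
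\]
Hence
\[
[D_\alpha(\bbar_\alpha)]_j
=\alpha_j(1-\alpha_j)\E\Big[\chi_j\frac{r_j}{q_j}\Big(1-\frac{q_j}c\Big)\Big]-\frac{\alpha_j\epsilon_j}c
=(1-\alpha_j)\E\big[[\bhat_S]_j\Delta_j\big]-\frac{\alpha_j\epsilon_j}c .
\]
Sum the absolute values, and use Cauchy--Schwarz with $\chi\|\bhat_S\|\le K\|\tilde y\|$. We obtain
\[
\|D_\alpha(\bbar_\alpha)\|_1\le K\|\tilde y\|\big(\E\|\Delta\|+p\pi/c\big)\le C\|\tilde y\|.\tag*{$\square$}
\]

\section{PROOF OF LEMMA~\ref{lem:post} (POSTERIOR MEAN)}

Let $\zeta=\E[z\mid X,y]=(y-Xm)/\sigma$. Then $g(m)=\E[\sigma X^\top z/n\mid X,y]$. Jensen's inequality and the Gaussian maximal inequality, applied given $z$, prove the bound on $\E\|g(m)\|_\infty$.

We will use a standard fact. Suppose that two laws $P$ and $P'$ of a pair (data, latent variable) have total variation distance tending to zero. The expected distance between their posteriors is at most twice as large. This has two consequences, the second by truncation.
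\begin{enumerate}
\item[(T1)] The joint laws of the data and any fixed number of independent posterior draws also have distance tending to zero.
\item[(T2)] If $V-V'=o_P(1)$, with $V$ uniformly integrable under $P$ and $V'$ under $P'$, then $\E_P[V\mid\text{data}]-\E_{P'}[V'\mid\text{data}]=o_P(1)$.
\end{enumerate}

\paragraph{Step 1: residual overlaps concentrate.}
Let $z^1,z^2,\dots$ be independent posterior draws of $z$, and let $\Xi=\mathrm{Cov}(z\mid X,y)$. We claim that
\begin{equation}\label{eq:var}
\mathrm{Var}(\ip{z^1}{z^2}\mid X,y)=\|\Xi\|_F^2+2\zeta^\top\Xi\zeta\quad\text{has expectation }o(n^2).
\end{equation}
We first work at a nearby noise level, using the covariance decay argument of stochastic localization \citep[see][]{elalaoui2022}.

Let $\Sigma_t=\mathrm{Cov}(X\beta\mid X,\sqrt t\,X\beta+z)$ and $e(t)=\E\,\mathrm{tr}\,\Sigma_t\in[0,n]$. An observation with precision $t+1/n$ is equivalent to two observations with independent noises and precisions $t$ and $1/n$. The best affine use of the second, given the first, shows that $e(t+1/n)\le\E\,\mathrm{tr}[\Sigma_t(I_n+\Sigma_t/n)^{-1}]$. Thus
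\[
e(t)-e(t+1/n)\ge n\,\E\frac{(\|\Sigma_t\|/n)^2}{1+\|\Sigma_t\|/n}.
\]
Sum over $t=\sigma^{-2}+i/n$ for $0\le i\le n^{1/4}$. At one such $t=t_n$, the expectation on the right is at most $n^{-1/4}$.

At noise level $t_n^{-1/2}$ we therefore have $\|\Xi\|=t_n\|\Sigma_{t_n}\|=o_P(n)$. The variance in \eqref{eq:var} is at most $2\|\Xi\|\,\E[\|z\|^2\mid X,y]=o_P(n^2)$. So, for independent posterior draws $\beta^a$,
\begin{equation}\label{eq:four}
n^{-1}\big(\ip{y-X\beta^1}{y-X\beta^2}-\ip{y-X\beta^3}{y-X\beta^4}\big)=o_P(1).
\end{equation}
The laws of $(X,\beta,y)$ at noise levels $t_n^{-1/2}$ and $\sigma$ have Kullback--Leibler divergence $O(n(t_n-\sigma^{-2})^2)=O(n^{-1/2})$. By Pinsker's inequality and (T1), \eqref{eq:four} also holds at level $\sigma$. Each $y-X\beta^a$ is marginally $\mathcal N(0,\sigma^2I_n)$, so the convergence holds in $L^2$. This proves \eqref{eq:var}.

Put $v^a=z^a-\zeta$. The conditional second moments of $\ip{v^1}{v^2}$ and $\ip{v^1}{\zeta}$ are $\|\Xi\|_F^2$ and $\zeta^\top\Xi\zeta$. Hence
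\begin{equation}\label{eq:overlap}
\ip{v^1}{v^2}=o_P(n),\qquad\|v^1\|^2=n-\|\zeta\|^2+o_P(n),\qquad\ip{z^1}{z^2}=\|\zeta\|^2+o_P(n).
\end{equation}
The same proof applies when $\beta_1$ and $\beta_2$ are fixed at zero.

\paragraph{Step 2: the effective noise.}
Let $s=\|\zeta\|^2/(p\sigma^2)$. By Jensen's inequality, $\|\zeta\|^2/n\le1+o_P(1)$. Since $\ip zy/n\to\sigma$ in $L^1$, we have $\ip\zeta y/n=\sigma+o_P(1)$. Also $\|y\|^2/n=1+\sigma^2+o_P(1)$, so Cauchy--Schwarz gives $\|\zeta\|^2/n\ge\sigma^2/(1+\sigma^2)-o_P(1)$. Let $\that$ be the point of $I$ nearest to $s^{-1/2}$. Then $\that=s^{-1/2}+o_P(1)$, and $\that$ is invariant under permutations of the features.

\paragraph{Step 3: removing two features.}
Let $P$ be the true model, and let $Q$ be the model with $\beta_1=\beta_2=0$. A subscript ``$-$'' deletes the first two features. Put $\tilde z=(y-X_-\beta_-)/\sigma$, and let $[\,\cdot\,]_0$ denote posterior expectation over $\tilde z$ under $Q$. This posterior does not depend on the columns $X_1,X_2$. For $x\in\R^2$ and $j=1,2$, define
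\[
\zeta_0=[\tilde z]_0,\quad s_0=\frac{\|\zeta_0\|^2}{p\sigma^2},\quad\bar s=\frac n{p\sigma^2},\quad\phi_j=\frac{X_j^\top\zeta_0}{\sigma\sqrt p},\quad a(x)=\frac{x_1X_1+x_2X_2}{\sigma\sqrt p}.
\]
Given $(B_1,B_2)=x$, the law of $(X,\beta_-,y)$ has $Q$-density
\[
\ell_x(\tilde z)=\exp\big(\ip{a(x)}{\tilde z}-\|a(x)\|^2/2\big).
\]
The law of $(X,y)$ therefore has density $L(x)=[\ell_x(\tilde z)]_0$.

Fix $x$, put $v=\tilde z-\zeta_0$, and let $Y=[e^{\ip{a(x)}v}]_0\,e^{-(\bar s-s_0)\|x\|^2/2}$. Integrating over $X_1,X_2$ gives, for $i=1,2$ and independent posterior copies $v^a$ of $v$,
\[
\E_QY^i=\E_Q\exp\Big\{\frac{\|x\|^2}2\Big(\frac{\|\sum_{a=1}^iv^a\|^2}{p\sigma^2}-i(\bar s-s_0)\Big)\Big\}.
\]
By \eqref{eq:overlap} under $Q$, the exponents tend to zero in probability. They are bounded above by a constant times $(\|\tilde z^1\|^2+\|\tilde z^2\|^2+\|\zeta_0\|^2)/n$. Every fixed exponential moment of this quantity stays bounded, because each $\tilde z^a$ is standard Gaussian and Jensen's inequality applies to $\zeta_0$. Both moments thus tend to one, and $Y=1+o_Q(1)$.

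Since $\|a(x)\|^2=\bar s\|x\|^2+o_Q(1)$, it follows that
\[
L(x)=(1+o_Q(1))L'(x),\qquad L'(x):=\exp\big(\ip x\phi-s_0\|x\|^2/2\big).
\]
Under $Q$, $\phi\sim\mathcal N(0,s_0I_2)$ given $(X_-,y)$. So $L'(x)$ has conditional mean one, and its second moment $\E_Qe^{s_0\|x\|^2}$ is bounded. Hence
\begin{equation}\label{eq:L1}
\E_Q|L(x)-L'(x)|=2\,\E_Q(L'(x)-L(x))_+\to0 .
\end{equation}

Define a law of $((B_1,B_2),X,y)$ by $P'=\nu^{\otimes2}(dx)\,L'(x)\,dQ$. By \eqref{eq:L1} and dominated convergence, its total variation distance from $P$ tends to zero. Under $P'$ we have $\phi_j=s_0B_j+\sqrt{s_0}\,Z_j$, where $s_0,B_1,B_2,Z_1,Z_2$ are independent and the $Z_j$ are standard Gaussian.

\paragraph{Step 4: $s_0=s+o_P(1)$.}
Let $\ell=\int\ell_x\,\nu^{\otimes2}(dx)$. The joint law under $P$ of the data and two posterior draws $\tilde z^1,\tilde z^2$ has density $\ell(\tilde z^1)\ell(\tilde z^2)/[\ell]_0$ with respect to its counterpart under $Q$.

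This density is tight under $P$. For the denominator, $P([\ell]_0\le\varepsilon)\le\varepsilon$. For the numerator, $\E_Q\ell_x^2=\E e^{\|a(x)\|^2}$ stays bounded for bounded $x$, while large $x$ contribute little to $\E_Q\ell$. So $\ell$ is uniformly integrable under $Q$, and hence tight under $P$.

Events of vanishing $Q$-probability therefore have vanishing $P$-probability. By \eqref{eq:overlap} under $Q$, we get $\ip{\tilde z^1}{\tilde z^2}=\|\zeta_0\|^2+o_P(n)$. Under $P$ we also have $\|\tilde z^a-z^a\|=O_P(1)$. Comparing with \eqref{eq:overlap} under $P$ proves the claim.

\paragraph{Step 5: two coordinates.}
By Steps 2 and 4, $s_0$ is bounded away from zero with probability tending to one. Put $\tau_0=s_0^{-1/2}$ and $U_j=\phi_j/s_0$. Applying (T2) to $B_j$ gives, for $j=1,2$,
\begin{equation}\label{eq:m}
\sqrt p\,m_j=h_{\tau_0}(U_j)+o_P(1).
\end{equation}

The function $x\mapsto\log[e^{\ip{a(x)}v}]_0$ is convex. By Step 3 it equals $(\bar s-s_0)\|x\|^2/2+o_Q(1)$ at each $x$. Bounding its derivatives by difference quotients shows that its gradient is $(\bar s-s_0)x+o_Q(1)$. Since the gradient of $\|a(x)\|^2/2$ is $\bar sx+o_Q(1)$,
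\[
\nabla\log L(x)=\phi-s_0x+o_Q(1).
\]
By \eqref{eq:L1}, $L(x)$ is uniformly integrable under $Q$. So this relation also holds under $P$ given $(B_1,B_2)=x$. Integrating over $x$,
\[
\E\Big[\frac{X_j^\top z}{\sigma\sqrt p}\,\Big|\,X,y,B_1,B_2\Big]=\partial_j\log L(B_1,B_2)=\phi_j-s_0B_j+o_P(1).
\]
The left side has second moment at most $\bar s$ under $P$, and so does $\phi_j-s_0B_j$ under $P'$. Apply (T2) and multiply by $p\sigma^2/n$ to get
\begin{equation}\label{eq:g}
\sqrt p\,g_j(m)=\kappa_{\tau_0}\big(U_j-h_{\tau_0}(U_j)\big)+o_P(1).
\end{equation}

\paragraph{Step 6: averages and the fixed point.}
The variables $h_\tau(U)$ and $U-h_\tau(U)$ are conditional expectations of $B$ and $\tau Z$. Their squares are therefore uniformly integrable for $\tau$ in compact subsets of $(0,\infty)$. As $h_\tau(u)$ is jointly continuous, $\Psi$ is continuous.

Suppose first that $\psi$ is bounded, and write $\psi_j=\psi(\sqrt p\,m_j,\sqrt p\,g_j(m))$. By exchangeability,
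\[
\E\Big(\frac1p\sum_j\psi_j-\Psi(\that)\Big)^2=\E\big[(\psi_1-\Psi(\that))(\psi_2-\Psi(\that))\big]+O(1/p).
\]
At a cost of $o(1)$, we may substitute \eqref{eq:m} and \eqref{eq:g}, replace $\that$ by $\tau_0$, and replace $P$ by $P'$. The two factors are then independent and centered given $\tau_0$, so the right side tends to zero. Truncation extends the conclusion to quadratic growth, because $p\,m_1^2$ and $p\,g_1(m)^2$ are uniformly integrable by Jensen's inequality.

Finally, take $\psi(x,w)=xw$. Since $\E[h_\tau(U)(U-h_\tau(U))]=\E[B(U-h_\tau(U))]=\mmse(\tau)$, the identity
\[
\sigma^2\|\zeta\|^2/n=\sigma\ip\zeta y/n-\ip{g(m)}m
\]
becomes $\sigma^2\kappa_{\that}=\sigma^2-\kappa_{\that}\,\mmse(\that)+o_P(1)$. That is, $\that^2=\gamma(\sigma^2+\mmse(\that))+o_P(1)$. By compactness, $\mathrm{dist}(\that,\setT)=o_P(1)$. \qed

\section{PROOF OF THEOREM~\ref{thm:main}}\label{sec:mainproof}

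Each member of an ensemble, and hence any average of members, has squared norm at most
\[
\Theta^2\|\tilde y\|^2\le2\Theta^2\big(\|A\|^2\|\beta\|^2+\sigma^2\|z\|^2/n\big).
\]
This bound is uniformly integrable. Indeed, $\|\beta\|^2$ and $\|z\|^2/n$ tend to one in $L^1$ and are independent of $X$, while $\Theta$ and $\|A\|$ have bounded moments. In particular, the last term in \eqref{eq:decomp} is at most $C/k$. Similarly, $\|m\|^2\le\E[\|\beta\|^2\mid X,y]$ is uniformly integrable and at most $1+o_P(1)$.

Let $d(x,w)=\min(|x|,|w|)\,\one\{xw<0\}$. This is the distance from $(x,w)$ to the set $\{xw\ge0\}$, so it is 1-Lipschitz. For $i=1,2$, put
\[
V_i(\tau)=\E\Big[d\big(h_\tau(U),\kappa_\tau(U-h_\tau(U))\big)^i\Big].
\]
We claim that $V_i(\tau)=0$ exactly when $f_\tau$ is unimodal about zero. Since $f_\tau>0$, $V_i(\tau)$ vanishes exactly when $h_\tau(u)(u-h_\tau(u))\ge0$ for all $u$. Adding $(u-h_\tau(u))^2$ then gives $u(u-h_\tau(u))\ge0$, which is unimodality by Tweedie's formula. Conversely, unimodality gives $h_\tau(0)=0$. As $h_\tau'(u)=\mathrm{Var}(B\mid U=u)/\tau^2\ge0$, both $h_\tau(u)$ and $u-h_\tau(u)$ then have the sign of $u$ or vanish.

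Below, $g=g(m)$.

\paragraph{Part (a).}
We first choose $\delta$. Let $\psi_\varepsilon(x,w)=\min\{1,(2-|w|/\varepsilon)_+\}$. As $\varepsilon\downarrow0$, the corresponding $\Psi_\varepsilon(\tau)$ decreases to $\Pr(f_\tau'(U)=0)$. This probability is zero because $f_\tau$ is analytic and nonconstant. By Dini's theorem, we can fix $\varepsilon$ with $\gamma\sup_I\Psi_\varepsilon<1/4$. From \eqref{eq:rule},
\[
\alpha_j(c)\le\psi_\varepsilon(\sqrt p\,m_j,\sqrt p\,g_j)+c\sqrt p\,|m_j|/\varepsilon .
\]
Lemma~\ref{lem:post} and $\|m\|\le1+o_P(1)$ now give
\[
2\delta+\frac1n\sum_j\alpha_j(2\delta)\le\frac14+2\delta\Big(1+\frac\gamma\varepsilon\Big)+o_P(1).
\]
Fix $\delta$ with $2\delta(1+\gamma/\varepsilon)<1/2$. Then, with probability tending to one, $\alpha^*=\alpha(c)$ for a number $c\ge2\delta$ satisfying \eqref{eq:c}.

On this event, $[D_{\alpha^*}(m)]_j=0$ if $m_jg_j\ge0$. Otherwise its absolute value is $2|m_jg_j|/(c|m_j|+|g_j|)\le d(m_j,g_j)/\delta$. By Lemma~\ref{lem:post},
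\[
\|D_{\alpha^*}(m)\|^2\le\delta^{-2}V_2(\that)+o_P(1)=o_P(1),
\]
because $V_2$ is continuous and vanishes on $\setT$. Also $\|g\|_*\le\|g\|_\infty=o_P(1)$. Inequality~\eqref{eq:upper} gives $\|\bbar_{\alpha^*}-m\|=o_P(1)$. Uniform integrability and \eqref{eq:decomp} complete the proof.

\paragraph{Part (b).}
Since $c\le1$, every $b$ satisfies $d(b_j,g_j(b))\le|[D_\alpha(b)]_j|$. Apply this to $b=\bbar_\alpha$. The Lipschitz property of $d$ and the identity $g(b)-g(m)=G(m-b)$ give
\[
\frac1{\sqrt p}\sum_jd(m_j,g_j)\le\frac{\|D_\alpha(\bbar_\alpha)\|_1}{\sqrt p}+(1+\|G\|)\,\|\bbar_\alpha-m\|.
\]
By Lemma~\ref{lem:post}, the left side is at least $\min_{\setT}V_1-o_P(1)$. This minimum is positive by compactness. The first term on the right is $o_P(1)$ by \eqref{eq:lower}, and $\|G\|\le(1+\sqrt\gamma)^2+o_P(1)$. By \eqref{eq:decomp}, the claim holds with
\[
\varepsilon_0=\Big(\frac{\min_{\setT}V_1}{1+(1+\sqrt\gamma)^2}\Big)^2,
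\]
which does not depend on $\delta$.

\paragraph{Part (c).}
If $\nu$ is uniform on $[-a,a]$ with $a>0$, then $f_\tau'(u)$ is a positive multiple of $e^{-(u+a)^2/(2\tau^2)}-e^{-(u-a)^2/(2\tau^2)}$. Hence $uf_\tau'(u)\le0$. This inequality also holds for $a=0$ and is preserved by mixtures. So part (a) applies to every symmetric unimodal $\nu$.

Conversely, suppose that the equality in (c) holds for all $\gamma,\sigma$. The set of $\tau$ for which $f_\tau$ is not unimodal about zero is open. If it contained a point $\tau_1$, we could take $\sigma^2=\tau_1^2/\gamma$ with $\gamma$ small. The set would then contain all of $I=[\tau_1,(\tau_1^2+\gamma)^{1/2}]$, contradicting (b). Thus every $f_\tau$ is unimodal about zero.

In particular $f_\tau'(0)=0$, that is, $\int xe^{-x^2/(2\tau^2)}\nu(dx)=0$ for all $\tau$. Restrict the finite measure $|x|\,\nu(dx)$ to each open half-line, and take its image under $x\mapsto x^2$. The two images have the same Laplace transform, so $\nu$ is symmetric. As $\tau\to0$, $\nu$ is a weak limit of laws whose distribution functions are convex on $(-\infty,0)$ and concave on $(0,\infty)$. Hence $\nu$ is unimodal. \qed

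\paragraph{Proof of Corollary~\ref{cor:ridge}.}
Lemma~\ref{lem:post} with $\psi(x,w)=x^2$ gives
\[
R^{\Bayes}=1-\E\|m\|^2=\E\,\mmse(\that)+o(1).
\]
For Gaussian $\nu$, we have $\mmse(\tau)=\tau^2/(1+\tau^2)$, and $\setT$ is a single point $\tau_G$. Thus $R^{\ridge}=\tau_G^2/\gamma-\sigma^2$. A rule that ignores $y$ gives a predictor that is linear in $y$. Its expected risk depends on $\nu$ only through $\E\beta\beta^\top=I_p/p$, so it is at least the Gaussian Bayes risk.

For non-Gaussian $\nu$ we have $\mmse(\tau)<\tau^2/(1+\tau^2)$. Indeed, equality would force $h_\tau(u)=u/(1+\tau^2)$, making $f_\tau$ and hence $\nu$ Gaussian. Every $\tau\in\setT$ therefore satisfies $\tau^2<\gamma(\sigma^2+\tau^2/(1+\tau^2))$. By concavity of the right side in $\tau^2$, this implies $\tau<\tau_G$. So $\limsup R^{\Bayes}\le\max_{\setT}\mmse<R^{\ridge}$, and Theorem~\ref{thm:main}(a) gives the strict improvement.

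For the sparse prior, the scalar estimator $U\one\{|U|>\epsilon^{-1/4}\}$ gives
\[
\mmse(\tau)\le\E\big[\tau^2Z^2\one\{\tau|Z|>\epsilon^{-1/4}\}\big]+\epsilon\,\E(\epsilon^{-1/4}+\tau|Z|)^2 .
\]
This tends to zero uniformly on $I$, while $R^{\ridge}>0$ does not depend on $\epsilon$. \qed

\section{PROOF OF THEOREM~\ref{thm:self} (SELF-TUNING)}

\subsection{The Penalty}

Convolution preserves log-concavity, so every $f_\tau$ is log-concave. Hence $\mathrm{Var}(B\mid U)=\tau^2h_\tau'(U)\le\tau^2$. With $t=\tau^{-2}$, we have $\frac{d}{dt}\mmse=-\E[\mathrm{Var}(B\mid U)^2]$ \citep{guo2011}. It follows that $t\cdot\mmse$ is nondecreasing in $t$. The fixed-point equation $\gamma t(\sigma^2+\mmse)=1$ thus has a unique solution. Fix this $\tau$, and drop it from the notation.

Write $B=\sqrt V Z'$, with $Z'$ standard Gaussian and independent of $V$. Then $h(u)=u\,w(u)$, where
\[
w(u)=\E[V/(V+\tau^2)\mid U=u]\in(0,1).
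\]
The function $w$ is continuous and even. It is nondecreasing in $|u|$ because the Gaussian scale family has a monotone likelihood ratio. So $h$ is an increasing bijection of $\R$, and $\lambda(h(u))=\kappa(1/w(u)-1)$ has the properties stated in Section~\ref{sec:self}. In particular, $\lambda$ is bounded and uniformly continuous.

Define $\rho$ by $\rho(0)=0$ and $\rho'(x)=x\lambda(x)$, so that $\rho'(h(u))=\kappa(u-h(u))$. The function $u-h(u)$ is nondecreasing, analytic and nonconstant. Hence $\rho'$ is strictly increasing. Put
\[
F_\theta(b)=\frac12\|\tilde y-Ab\|^2+\frac1p\sum_j\rho(\sqrt p\,b_j)+\frac\theta2\|b\|^2,
\]
and let $b_\theta$ be its minimizer for $\theta>0$. Lemma~\ref{lem:post} with $\psi(x,x')=(\rho'(x)-x')^2$ gives $\|\nabla F_0(m)\|=o_P(1)$.

\subsection{The Minimizer Is Close to the Posterior Mean}

Fix $\varepsilon_1>0$, and put $v=b_\theta-m$. All statements in this subsection hold with probability tending to one. Since $\nabla F_0(b_\theta)=-\theta b_\theta$ and $\|\theta m+\nabla F_0(m)\|\le2\theta$,
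\begin{align*}
\|Av\|^2+\frac1p\sum_j\big(\rho'(\sqrt p\,m_j+\sqrt p\,v_j)-\rho'(\sqrt p\,m_j)\big)\sqrt p\,v_j
&=-\theta\|v\|^2-\ip{\theta m+\nabla F_0(m)}v\\
&\le\theta .
\end{align*}
All summands are nonnegative. Let $J=\{j:\sqrt p\,|v_j|>\varepsilon_1\}$. If $j\in J$ and $\sqrt p\,|m_j|\le M$, strict monotonicity of $\rho'$ bounds the $j$th summand below by some $\mu(M,\varepsilon_1)>0$. Thus $|J|\le p(\theta/\mu+4/M^2)$.

Choose $M$ large, and then $\theta\le\varepsilon_1^2$ small, so that $|J|\le n/2$. Let $K_1$ be the constant of Lemma~\ref{lem:geometry} for $\delta=1/4$. We have $\|v_{J^c}\|\le\varepsilon_1$ and $\|v_J\|\le K_1(\|Av\|+K_1\varepsilon_1)$. Therefore
\begin{equation}\label{eq:close}
\|b_\theta-m\|\le3K_1^2\varepsilon_1 .
\end{equation}
Keep this $\theta$ fixed from now on.

\subsection{Each Round Solves a Ridge Problem}

Equation~\eqref{eq:c} for the probabilities \eqref{eq:self} has a unique solution $c\in(0,1]$, by monotonicity. It satisfies $1\le c(1+p/(n\theta))$, so the probabilities are $\delta$-admissible for large $n$. Let
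\[
\Lambda_t=\mathrm{diag}\big(\theta+\lambda(\sqrt p\,b^t_j)\big),\qquad\tilde b^{t+1}=(G+\Lambda_t)^{-1}A^\top\tilde y .
\]
Then $g(\tilde b^{t+1})=\Lambda_t\tilde b^{t+1}$ and $D_\alpha(\tilde b^{t+1})=0$. We show that, for each fixed $t$,
\begin{equation}\label{eq:track}
\|b^{t+1}-\tilde b^{t+1}\|=o_P(1).
\end{equation}
The sampling error in one round is $O_P(k^{-1/2})$. By \eqref{eq:upper}, it therefore suffices to prove $\|g(\tilde b^{t+1})\|_*=o_P(1)$.

Write $B_j=\varphi(\xi_j)$ with $\xi$ standard Gaussian. Put $\omega=(X,z,\xi)/\sqrt n$ and $\Omega=\{\|A\|\le K_1,\ \|z\|\le2\sqrt n\}$, so that $\Pr(\Omega)\to1$. We use two notions for sequences of random vectors $u\in\R^p$.
\begin{itemize}
\item The sequence is \emph{regular} if, on $\Omega$, it is a bounded Lipschitz function of $\omega$, with constants independent of $n$, that is equivariant under permutations of the features.
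\item It is \emph{nearly regular} if for each $\epsilon>0$ there is a regular $u'$ with $\limsup\Pr(\|u-u'\|>\epsilon)\le\epsilon$.
\end{itemize}

Let $u$ be regular. Exchangeability gives $\E[p\,u_1^2\one_\Omega]=O(1)$. A Lipschitz extension of $\sqrt p\,u_1$ to all $\omega$ therefore has bounded median, and by Gaussian concentration it has bounded fourth moment. Clipping the entries of $u$ at $\pm M/\sqrt p$ thus changes $u$ by $O(M^{-2})$ in expected squared norm on $\Omega$. Clipping also preserves regularity. So the approximant $u'$ of a nearly regular vector can always be chosen with $\|u'\|_\infty=O(p^{-1/2})$. In particular, every nearly regular $u$ has $\|u\|_*=o_P(1)$.

Nearly regular vectors are closed under linear combinations, multiplication by $G$, and approximation in the above sense. They are also closed under $(u,v)\mapsto\lambda(\sqrt p\,u)\odot v$. To see this, make three approximations in order. Replace $v$ by a regular $v'$ with $\|v'\|_\infty\le M/\sqrt p$. Replace $\lambda$ by a uniformly close bounded Lipschitz function $\tilde\lambda$. Then replace $u$ by a regular $u'$. The map $(u,v)\mapsto\tilde\lambda(\sqrt p\,u)\odot v$ is Lipschitz on $\{\|v\|_\infty\le M/\sqrt p\}$, with constant independent of $n$. Hence the result is regular, and each of the three errors can be made small.

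The vector $A^\top z/\sqrt n$ is regular. The vector $\beta$ is nearly regular, because $\varphi$ is a limit of bounded Lipschitz functions in Gaussian $L^2$. So $A^\top\tilde y=G\beta+\sigma A^\top z/\sqrt n$ is nearly regular.

Now suppose that $b^t$ is nearly regular, as $b^0$ is. With $L=K_1^2+\theta+\lambda(0)$,
\[
\tilde b^{t+1}=\frac1L\sum_{i\ge0}\Big(I_p-\frac{G+\Lambda_t}L\Big)^iA^\top\tilde y\qquad\text{on }\Omega .
\]
The series converges geometrically with ratio at most $1-\theta/L$, and its partial sums are nearly regular. Hence $\tilde b^{t+1}$ and $g(\tilde b^{t+1})$ are nearly regular. This proves \eqref{eq:track}. It follows that $b^{t+1}$ is nearly regular, which completes the induction.

\subsection{Convergence}

The rest is the usual majorization argument for reweighted least squares. Since $\lambda(x)$ is nonincreasing in $|x|$,
\[
\rho(x')\le\rho(x)+\lambda(x)(x'^2-x^2)/2 .
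\]
So $F_\theta$ lies below a quadratic that is tangent to it at $b^t$ and has minimizer $\tilde b^{t+1}$. On $\Omega$, the Hessian of this quadratic satisfies $G+\Lambda_t\preceq LI_p$. Using also the $\theta$-strong convexity of $F_\theta$,
\[
F_\theta(\tilde b^{t+1})\le F_\theta(b^t)-\frac{\|\nabla F_\theta(b^t)\|^2}{2L}\le F_\theta(b^t)-\frac\theta L\big(F_\theta(b^t)-F_\theta(b_\theta)\big).
\]
The iterates have norm $O_P(1)$, and $\nabla F_\theta$ is $O_P(1)$ on bounded sets. So \eqref{eq:track} gives $F_\theta(b^{t+1})=F_\theta(\tilde b^{t+1})+o_P(1)$. Iterating from $F_\theta(0)=\|\tilde y\|^2/2$ and using strong convexity again,
\[
\|b^T-b_\theta\|^2\le\theta^{-1}(1-\theta/L)^T(1+\sigma^2)+o_P(1).
\]
Together with \eqref{eq:close}, this shows that for large fixed $T$ we have $\|b^T-m\|\le4K_1^2\varepsilon_1$ with probability tending to one. The excess risk equals $\E\|b^T-m\|^2$. By the uniform integrability in Section~\ref{sec:mainproof}, its upper limit is at most $16K_1^4\varepsilon_1^2$. Since $\varepsilon_1$ was arbitrary, the theorem follows. \qed

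\section{PROOFS OF LEMMAS~\ref{lem:algebra} AND \ref{lem:geometry}}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:algebra}}

For $j\notin S$, all four identities follow from the definitions. Let $j\in S$. The vector $w_j$ is supported on $S$. Moreover, $Aw_j$ is orthogonal to $a_i$ for $i\in S\setminus\{j\}$, and $\ip{a_j}{Aw_j}=q_j$. Hence $Gw_j$ agrees with $q_je_j$ on $S$, which gives $H_Se_j=w_j/q_j$. It follows that $[\bhat_S]_j=\ip{Aw_j}{\tilde y}/q_j=r_j/q_j$, by the symmetry of orthogonal projection. Finally, $H_SGe_j=e_j$, and $g_j(\bhat_S)=0$ by the normal equations. \qed

\subsection{Proof of Lemma~\ref{lem:geometry}}

The standard Gaussian norm bound gives $\Pr(\|A\|>1+\sqrt\Gamma+\sqrt2)\le e^{-n}$. For $2\le|S|\le n-4$ and $t\ge1$, \citet[Proposition~10.4]{halko2011} give
\[
\Pr\Big(\|X_S^\dagger\|\ge\frac{e\,t\sqrt n}{n-|S|+1}\Big)\le t^{-(n-|S|)}.
\]
The norm $\|X_S^\dagger\|$ increases with $S$, so singletons need no separate treatment. A union bound gives $\Pr(\Theta\ge et/\delta)\le2^{\Gamma n}t^{-\delta n}$. Hence, for some $K_0\ge1+\sqrt\Gamma+\sqrt2$ and all $u\ge1$,
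\[
\Pr(\Theta\ge K_0u)\le e^{-n}u^{-\delta n}.
\]
This proves the first two bounds and the moment claim for $\Theta$. The moment claim for $\|A\|$ is standard.

Now fix $S$ with $1\le|S|\le N$, and let
\[
\Phi(A_S)=\Big(\sum_{j\in S}\big(q_j-1+|S|/n\big)^2\Big)^{1/2}.
\]
Each $nq_j$ is chi-squared with $n-|S|+1$ degrees of freedom, so $\E\Phi^2\le3$.

Let $\mathcal G$ be the set of $n\times|S|$ matrices whose singular values lie in $[1/K_0,K_0]$. On $\mathcal G$, the map $A_S\mapsto(A_S^\top A_S)^{-1}$ is $2K_0^5$-Lipschitz in Frobenius norm. Its diagonal entries are the numbers $1/q_j$, which are at least $K_0^{-2}$. So $\Phi$ is Lipschitz on $\mathcal G$ with constant $L_0=2K_0^9$.

Extend $\Phi|_{\mathcal G}$ to an $L_0$-Lipschitz function $\tilde\Phi$ on all matrices. For large $n$ we have $\Pr(\tilde\Phi>4)\le3/16+2e^{-n}<1/2$, so the median of $\tilde\Phi$ is at most $4$. The entries of $A_S$ have variance $1/n$, and Gaussian concentration gives
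\[
\Pr\big(\tilde\Phi>4+L_0\sqrt{2(\Gamma+1)}\big)\le e^{-(\Gamma+1)n}.
\]
A union bound over at most $2^{\Gamma n}$ subsets costs at most $e^{-n}$. On the event $\max(\|A\|,\Theta)\le K_0$, we have $\Phi=\tilde\Phi$ for every such $S$. The lemma follows with $K=4+L_0\sqrt{2(\Gamma+1)}$. \qed

\end{document}
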